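# Exact Planning in Two-State POMDPs Is Undecidable

Claude

*Autonomous unpublished manuscript*

***Abstract*—** **Bounding the number of non-zero values in each belief makes partially observable Markov decision processes (POMDPs) cheaper to approximate. With one non-zero value, a POMDP is an ordinary MDP. We show that two already make exact planning impossible. For every rational discount factor in (0,1), we construct fixed POMDPs with two states that never change, three observations, finitely many actions, and rational parameters. In one, it is undecidable whether the optimal value of a given belief is at least a given threshold. In another, it is undecidable whether the value exceeds the threshold. In a third, no optimal policy from the uniform belief is computable. When the actions and a unary horizon are part of the input, the finite-horizon problem with two states is PSPACE-complete. Undecidability carries over to Bayesian bandits with a two-point prior and to MDPs with two environments. These results concern exact planning; approximation to a fixed accuracy remains tractable.**

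## I. Introduction

The difficulty of POMDP planning is often attributed to the size of the belief space. Point-based value iteration (PBVI) [1] limits the number of beliefs considered. The σ-approximation of Wray and Zilberstein [2] also limits the number $r_z$ of non-zero values within each belief. Belief sparsity has likewise been proposed as a reason why some POMDPs are easy to approximate [3].

This raises a basic question: how sparse must beliefs be before a POMDP can actually be solved? If every reachable belief has one non-zero value, the model is an MDP. In general, finite-horizon planning is PSPACE-complete [4] and discounted planning is undecidable [5].

We show that both hardness results hold at $r_z=2$, and in fact with only two states in total. Call a POMDP *simple* if it has two states, the state never changes, there are three observations, and all parameters are rational. For every rational discount factor in $(0,1)$, there are fixed simple POMDPs with each of the following properties:

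- Given a rational belief $b$ and rational $\theta$, it is undecidable whether $V^*(b)\geq\theta$.
- Given the same input, it is undecidable whether $V^*(b)>\theta$.
- Given $b$, it is undecidable whether some finite-state controller is optimal from $b$.
- No optimal policy from the uniform belief is computable.

The number of actions in these POMDPs is fixed but large. When the simple POMDP is part of the input, we also prove PSPACE-completeness for finite horizons.

Our construction forces the value function, written in terms of the odds of the two states, to lie below a parabola. The odds store the entire configuration of a counter machine. The value touches the parabola exactly when the machine can run forever. The main obstacle is that two states leave no room for a finite control, so every action is available at every belief. We show that any action taken out of turn causes a strictly positive loss.

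To our knowledge, undecidability was previously known for a fixed number of states only through probabilistic automata [6]. The smallest such automaton we know has seven states, or six if rational outputs are allowed [7]. Two-state POMDPs have instead served as the standard solvable examples [8], [9]. A simple POMDP is a discounted form of sequential experiment design with two hypotheses [10], whose classical special cases have explicit solutions [11], [12]. Raskin and Sankur [13] studied MDPs with two possible environments and solved the quantitative reachability problem up to an arbitrarily small gap. Fijalkow *et al.* [14] proved approximability for the larger class of posterior-deterministic POMDPs. As far as we know, the exact two-environment problem was open. We show that it is undecidable.

Several ingredients are borrowed. Rewards tangent to a convex function form a proper scoring rule [15]. Storing counters and control states in prime exponents follows Minsky [16] and Conway [17]. Random side branches and convexity have been used to check counter values in probabilistic temporal logic [18], [19].

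We first review POMDPs and counter machines (Section II). We then give the construction, prove its correctness, and derive the undecidability results (Section III). Finite horizons and related models follow (Section IV), and we close with open questions (Section V).

## II. Background

A POMDP is a tuple $\langle S,A,\Omega,T,O,R\rangle$ with finite sets of states, actions, and observations. Throughout, $S=\{s_1,s_2\}$ and $T(s,a,s)=1$. Action $a$ in state $s$ earns $R(s,a)$ and emits $\omega$ with probability $O(a,s,\omega)$. A *policy* chooses actions from the history of actions and observations. Its value at belief $b$ is $\alpha\cdot b$, where the α-vector lists its expected discounted reward in each state.

For a discount factor $\gamma\in(0,1)$, we use three standard facts [8], [20]. First, the optimal value $V^*$ is the unique bounded solution of

$$V^*(b)=\max_{a\in A}\Big[\sum_s b(s)R(s,a)+\gamma\sum_\omega Pr(\omega|b,a)\,V^*(b_{a\omega})\Big], \tag{1}$$

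where $b_{a\omega}$ is the updated belief. Second, value iteration from zero converges to $V^*$. Third, a policy is optimal from $b$ if and only if it uses only maximizing actions in (1) at every history of positive probability. We call these actions *optimal*.

A policy is *computable* if a program outputs its action, or its action probabilities to any requested precision, from the history. A *finite-state controller* has finitely many nodes, each with one action and one successor node per observation.

### A. Counter Machines

A *counter machine* has finitely many control states and $d$ counters. A *configuration* is a pair $(P,k)$ with $k\in\mathbb N^d$. An *instruction* is a tuple $I=(P,G,\delta,P')$ with $P\neq P'$ and $\delta\in\{0,\pm e_1,\dots,\pm e_d\}$. Its *guard* is a product $G=G_1\times\dots\times G_d$, where each $G_i$ is $\{0\}$, $\mathbb N$, or $\mathbb N\setminus\{0\}$, and $G+\delta\subseteq\mathbb N^d$.

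The instruction leads from $(P,k)$ to $(P',k+\delta)$ if $k\in G$. Several instructions may apply, and the machine halts if none does. The condition $P\neq P'$ can always be met by inserting intermediate states.

Deterministic counter machines simulate Turing machines. In particular, there is a fixed one for which halting from a given initial configuration is undecidable [16]. We call it the *universal machine*.

## III. The Tangent Construction

Fix a rational $\gamma\in(0,1)$ and let $\kappa=1/\gamma$. We describe a belief with $b(s_2)>0$ by its *odds* $x=b(s_1)/b(s_2)$, and write $v(x)=V^*(b)/b(s_2)$. In these coordinates, a policy's value is the line $\alpha(s_1)x+\alpha(s_2)$.

### A. Tight Beliefs

The observations are $\Omega=\{\downarrow,\uparrow,\circ\}$. There are two kinds of action.

A *commit* $a_c$ is available for each $c$ in a finite set $C$ of non-negative rationals. We require $0\in C$ and write $\bar c=\max C$. A commit emits $\circ$ in both states, so the belief is unchanged. Its rewards are

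$$R(s_1,a_c)=(1-\gamma)\,2c,\qquad R(s_2,a_c)=-(1-\gamma)\,c^2 .$$

Repeating it forever gives the line $2cx-c^2$, which is tangent to $x^2$ at $c$.

A *probe* has zero reward. It is specified by rational *multipliers* $\ell$ and $u$ satisfying

$$0<\ell<\kappa<u,\qquad (u-1)(1-\ell)<\kappa-1. \tag{2}$$

Its observation probabilities are $p_\omega$ in $s_1$ and $q_\omega$ in $s_2$:

$$p_\downarrow=\frac{u-\kappa}{u-\ell},\quad p_\uparrow=\frac{\kappa-\ell}{u-\ell},\quad p_\circ=0,\qquad q_\downarrow=\frac{p_\downarrow}{\ell},\quad q_\uparrow=\frac{p_\uparrow}{u},\quad q_\circ=1-q_\downarrow-q_\uparrow .$$

Here $q_\downarrow+q_\uparrow=(\ell+u-\kappa)/(\ell u)$, which is less than 1 by (2). The three observations change the odds from $x$ to $\ell x$, $ux$, and $0$. We call $\ell x$ and $ux$ the *children* of $x$. The probabilities are chosen so that

$$q_\downarrow\ell^2+q_\uparrow u^2=\kappa. \tag{3}$$

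Dividing (1) by $b(s_2)$ gives

$$v(x)=\max\Big\{\max_{c\in C}\big[(1-\gamma)(2cx-c^2)+\gamma v(x)\big],\ \max_{\text{probes}}\gamma\big[q_\downarrow v(\ell x)+q_\uparrow v(ux)+q_\circ v(0)\big]\Big\}. \tag{4}$$

Define the *deficit* $D(x)=x^2-v(x)$, and call $x$ *tight* if $D(x)=0$. Call a set $Y$ of odds *self-supporting* if each $x\in Y$ either belongs to $C$ or has both children in $Y$ under some probe.

**Lemma 1 (Tight Beliefs):**

1. We have $\max(0,\,x^2-2\bar cx)\leq D(x)\leq x^2$. In particular, tight odds are at most $2\bar c$.
2. At a tight $x$, the optimal actions are exactly the commit $a_x$, if $x\in C$, and the probes whose children are both tight.
3. Every member of a bounded self-supporting set is tight.

*Proof:* Since $2cx-c^2\leq x^2$ and $\gamma\kappa=1$, equation (3) shows that the update (4) preserves the bound $v(x)\leq x^2$. Value iteration from zero therefore gives $D\geq0$. Repeating $a_0$ gives $v\geq0$. Every policy has $\alpha(s_1)\leq2\bar c$ and $\alpha(s_2)\leq0$, so $v(x)\leq2\bar cx$. This proves part 1, and in particular $v(0)=0$.

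Subtracting (4) from $x^2$ gives

$$D(x)=\min\Big\{\min_{c\in C}\big[(1-\gamma)(x-c)^2+\gamma D(x)\big],\ \min_{\text{probes}}\gamma\big[q_\downarrow D(\ell x)+q_\uparrow D(ux)\big]\Big\}. \tag{5}$$

All terms are non-negative, which proves part 2. For a self-supporting $Y$, equation (5) gives $\sup_Y D\leq\gamma\sup_Y D$. If $Y$ is bounded, this supremum is finite and hence zero. ■

### B. Storing a Machine in One Belief

We use a finite set of *labels*. Each label $X$ has a positive rational generator $\tau_X$, and each counter $i$ has a positive rational generator $g_i$. The generators will be multiplicatively independent, so each element of the group $\mathcal G$ that they generate has a unique vector of exponents.

Let $\lambda(x)$ be the vector of exponents of the $\tau$'s in $x\in\mathcal G$, and let $[X]$ be the unit vector of label $X$. An element with $\lambda(x)=[X]$ is a *code* with label $X$. It has the form

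$$\langle X,k\rangle=\tau_X\prod_{i=1}^d g_i^{-k_i},\qquad k\in\mathbb Z^d .$$

For labels $X_\downarrow\neq X_\uparrow$, the *rule* $X\to(X_\downarrow,\delta_\downarrow),(X_\uparrow,\delta_\uparrow)$ is the probe with

$$\ell=\langle X_\downarrow,\delta_\downarrow\rangle/\tau_X,\qquad u=\langle X_\uparrow,\delta_\uparrow\rangle/\tau_X .$$

We call $X$ its *source*. At $\langle X,k\rangle$, its children are $\langle X_\downarrow,k+\delta_\downarrow\rangle$ and $\langle X_\uparrow,k+\delta_\uparrow\rangle$. The agent may also use this probe at any other belief, but doing so leaves a trace.

**Lemma 2:** If a rule with source $X$ is applied at $x\in\mathcal G$ and both children are codes, then $x$ is a code with label $X$.

*Proof:* Let the children have labels $Y_\downarrow$ and $Y_\uparrow$. Then

$$\lambda(x)-[X]=[Y_\downarrow]-[X_\downarrow]=[Y_\uparrow]-[X_\uparrow].$$

Thus $[Y_\downarrow]+[X_\uparrow]=[Y_\uparrow]+[X_\downarrow]$. Since $X_\uparrow\neq X_\downarrow$, we get $Y_\downarrow=X_\downarrow$, and so $\lambda(x)=[X]$. ■

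Algorithm 1 turns a counter machine into a simple POMDP. An instruction rule executes its instruction on $\downarrow$ and starts checking its guard on $\uparrow$.

---

**Algorithm 1** The tangent construction.

**Require:** A counter machine and a rational $\gamma\in(0,1)$.

1. Take as labels the control states and two *check labels* $I^1,I^2$ for each instruction $I$.
2. Choose the generators and an integer $K$ as described below. Set $C\leftarrow\{0\}$.
3. **for** each instruction $I=(P,G,\delta,P')$ **do**
   - Add the *instruction rule* $P\to(P',\delta),(I^1,0)$.
   - For each $X\in\{I^1,I^2\}$ and each $i$ with $G_i$ infinite, add the *check rule* $X\to(I^1,-e_i),(I^2,-Ke_i)$.
   - For each $X\in\{I^1,I^2\}$ and each $k\in G$ with $\max_i k_i\leq K$, add $\langle X,k\rangle$ to $C$.

---

To choose the generators, fix a rational $g>1$ with $g^2<\kappa$ and $(\kappa+1)(1-1/g)<1$. Let $K$ be the least integer with $g^K>\kappa$, so that $g^K<\kappa^2$. Start from the nominal values $g_i=g$, $\tau_P=g^{-K}$ for control states, and $\tau_X=1$ for check labels.

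Every rule then has $u=g^K$ and $\ell\in\{1/g,1,g\}$, so (2) holds. Moreover,

$$\ell>1\ \text{ for every check rule},\qquad \ell_{\min}^2\,u_{\min}>1, \tag{6}$$

where $u_{\min}$ is the smallest $u$, and $\ell_{\min}$ is the minimum of 1 and all the $\ell$'s.

Now multiply the $j$-th generator by $\pi_j/\pi_0$, where $\pi_0<\pi_1<\cdots$ are primes that divide neither the numerator nor the denominator of $g$. The generators become independent, because $\pi_j$ occurs only in the $j$-th one. By the prime number theorem, all these ratios can be taken arbitrarily close to 1. The finitely many strict inequalities (2) and (6) are therefore preserved.

### C. Theoretical Analysis of the Construction

Call $x\in\mathcal G$ *faulty* if it is not a code, or if it is a check code $\langle I^j,k\rangle$ with $k$ outside the guard of $I$. No member of $C$ is faulty. The next lemma shows that the agent can never be sure of repairing a fault.

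**Lemma 3 (Faults Persist):** There is a constant $\rho>1$ with the following property. For every faulty $x$ and every deterministic policy, there is a sequence of at most three observations from $\{\downarrow,\uparrow\}$ along which the policy probes and the odds stay faulty, and after which either the policy commits or the odds are at least $\rho x$.

*Proof:* Let $\rho$ be the smallest of the quantities that exceed 1 in (6). We stop whenever the policy commits. Whenever the $\uparrow$ child is not a code, we take it and stop. This suffices if at most two $\downarrow$ steps precede it. So suppose that the first probe's $\uparrow$ child is a code, with label $Y$.

Suppose first that this probe is a check rule for an instruction $I$ with guard $G$. If its $\downarrow$ child is not a code, that child is faulty. Otherwise, Lemma 2 shows that $x=\langle I^j,k\rangle$, and $k\notin G$ because $x$ is faulty. The $\downarrow$ child is then $\langle I^1,k-e_i\rangle$ with $G_i$ infinite. It is faulty too, since $k-e_i\in G$ would imply $k\in G$. In both cases we take $\downarrow$ and reach faulty odds of at least $\rho x$.

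Suppose instead that the probe is the instruction rule of $I=(P,G,\delta,P')$. Then

$$\lambda(x)=[Y]+[P]-[I^1].$$

We have $Y\neq I^1$, since otherwise $x$ would be a code with label $P$ and hence not faulty. So the $I^1$ coordinate of $\lambda(x)$ is $-1$. We take $\downarrow$, which leaves this coordinate unchanged.

The instruction rule of $I$ is the only rule that raises this coordinate on $\uparrow$. Hence, if the second $\uparrow$ child is a code, the second probe is that same rule, and we take $\downarrow$ again.

The third $\uparrow$ child cannot be a code. It would again have to come from the instruction rule of $I$, and its label vector would be $[Y]+2[P']-2[P]$. This has a negative coordinate because $P\neq P'$. ■

**Proposition 1 (Correctness):** For each configuration $(P,k)$, the code $\langle P,k\rangle$ is tight if and only if the machine has an infinite run from $(P,k)$. At such a code, every optimal action is the instruction rule of an applicable instruction whose successor code is tight.

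*Proof:* Given an infinite run, let $Y$ contain the codes of its configurations and all check codes that are not faulty. All these codes have non-negative counters and every $g_i$ exceeds 1, so $Y$ is bounded.

Each code on the run has both children in $Y$ under the next instruction's rule. A check code in $Y\setminus C$ has some $k_i>K$. Then $G_i$ is infinite and both $k-e_i$ and $k-Ke_i$ satisfy the guard, so a check rule has both children in $Y$. Thus $Y$ is self-supporting, and its members are tight by Lemma 1.

For the converse, we first show that no faulty $x$ is tight. Otherwise, follow an optimal deterministic policy from $x$ and choose observations by repeated use of Lemma 3. The odds remain both faulty and tight. The policy never commits, since an optimal commit at tight odds requires those odds to be in $C$. The odds therefore grow without bound, contradicting Lemma 1.

Now let $\langle P,k\rangle$ be tight. It is not in $C$, so every optimal action is a probe with two tight children. These children are not faulty, so they are codes. By Lemma 2, the probe has source $P$ and is the instruction rule of some $I=(P,G,\delta,P')$. Since $\langle I^1,k\rangle$ is not faulty, $k\in G$. The successor code $\langle P',k+\delta\rangle$ is tight, and repeating the argument produces an infinite run. ■

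**Proposition 2 (Undecidability):** For every rational $\gamma\in(0,1)$, each of the following holds for some fixed simple POMDP.

1. It is undecidable, given rational $b$ and $\theta$, whether $V^*(b)\geq\theta$.
2. No optimal policy from the uniform belief is computable, even if randomization is allowed.
3. It is undecidable, given rational $b$, whether some finite-state controller is optimal from $b$.

*Proof:* For part 1, apply Algorithm 1 to the universal machine. Let the odds of $b$ be the code of the initial configuration, and let $\theta=b(s_1)^2/b(s_2)$. Then $V^*(b)\geq\theta$ exactly when that code is tight, that is, when the machine does not halt.

For part 2, take disjoint computably enumerable sets $E_0,E_1$ such that no computable set contains $E_1$ and avoids $E_0$ [21]. Build a machine that works in stages. At stage $j$, it guesses a bit $\zeta_j$ and runs both enumerations for $j$ steps. It halts if some $i\leq j$ has appeared in $E_1$ with $\zeta_i=0$, or in $E_0$ with $\zeta_i=1$. This machine has an infinite run. None of its infinite runs is computable, because the guessed bits separate $E_1$ from $E_0$.

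Suppose a computable policy is optimal from the initial code. Repeatedly find an action to which it gives positive probability, and answer with $\downarrow$. Every resulting history has positive probability, so each action found is optimal. By Proposition 1, these actions form a computable infinite run, a contradiction.

To make the initial belief uniform, multiply the initial odds and all members of $C$ by the same rational $\xi>0$. This multiplies the normalized value of every policy by $\xi^2$, so the optimal policies are unchanged. Choose $\xi$ to make the initial odds 1.

For part 3, add a step counter to the universal machine, and replace halting by a two-state loop that changes no counter. The unique run is now always infinite. It visits finitely many configurations exactly when the original machine halts.

In that case, the run's codes and finitely many check codes form a self-supporting set. These odds, together with 0, are the nodes of an optimal controller. Otherwise, an optimal controller reaches infinitely many tight odds along $\downarrow\downarrow\cdots$. The value line of each node lies below $x^2$ and must touch it at all tight odds where that node is used. Such a line touches the parabola at most once, so finitely many nodes cannot suffice. ■

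Strict thresholds need more work, since the value never exceeds the parabola. We will add a small bonus for halting and show that collecting it dishonestly costs more than it pays. This requires a quantitative form of Lemma 3. Define the *size* of $y\in\mathcal G$ as the sum of the absolute values of its exponents.

**Lemma 4 (Deficit Bound):** Take the POMDP of Algorithm 1, possibly with finitely many non-faulty codes added to $C$. For every sufficiently large constant $\Lambda$, the following holds. If $y\in\mathcal G$ has size at most $\nu$, where $\nu\geq1$, and $|\eta|\leq\Lambda^{-\nu}$, then

$$D\big(y(1+\eta)\big)\geq\Lambda^{-\nu}\eta^2 .$$

If $y$ is faulty, then $D\big(y(1+\eta)\big)\geq\Lambda^{-\nu}$.

*Proof:* Constants in $O(\cdot)$ depend only on the POMDP, and we may assume $|\eta|\leq1/2$. Follow an optimal deterministic policy from $y(1+\eta)$. The odds have the form $y'(1+\eta)$, where $y'$ is obtained from $y$ by the same multipliers. If $y$ is faulty, choose observations by applying Lemma 3 repeatedly to $y'$, which keeps $y'$ faulty. Otherwise, always choose $\uparrow$.

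Since $y\geq2^{-O(\nu)}$, within $O(\nu)$ probes either the odds exceed $2\bar c+1$ or the policy commits. By (5), the initial deficit is at least $2^{-O(\nu)}$ times the final deficit.

If the odds exceed $2\bar c+1$, the final deficit is at least 1 by Lemma 1. If the policy commits to $c$, equation (5) shows that the final deficit is $(y'(1+\eta)-c)^2$. There are two cases:

- If $y'=c$, this equals $c^2\eta^2$ with $c>0$. This case cannot occur when $y$ is faulty.
- Otherwise, $y'$ and $c$ are distinct rationals with $O(\nu)$ bits, so $|y'-c|\geq2^{-O(\nu)}$. Also $|y'\eta|\leq2^{O(\nu)}\Lambda^{-\nu}$. For large $\Lambda$, the final deficit is therefore at least $2^{-O(\nu)}$.

Both claims follow for large $\Lambda$. ■

**Proposition 3 (Strict Thresholds):** For every rational $\gamma\in(0,1)$, there is a fixed simple POMDP for which it is undecidable, given rational $b$ and $\theta$, whether $V^*(b)>\theta$.

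*Proof:* *Step 1: a slow machine.* Modify the universal machine so that, on halting, it empties its counters and enters an idle two-state loop through a state $F$. After every instruction outside this loop, insert a *sweep*. A sweep handles each original counter in turn: it moves that counter's content to a scratch counter one unit at a time, and then moves the scratch content back.

A complete sweep preserves the sum of all counters and takes at least that many steps. A partial sweep changes the sum by at most one, as does each original instruction. Reducing the sum from $s$ to zero therefore takes $\Omega(s^2)$ steps for large $s$. So *every* configuration that reaches $(F,0)$ in $j$ steps has counter sum $O(\sqrt{j+1})$.

*Step 2: the bonus.* Apply Algorithm 1 and add $c^*=\langle F,0\rangle$ to $C$. Call this the *base* POMDP, and let $D$ be its deficit. Now increase $R(s_2,a_{c^*})$ by $(1-\gamma)\beta$, for a small rational $\beta>0$ chosen below. Let $x_0$ be the code of the initial configuration. We show that the new normalized value at $x_0$ exceeds $x_0^2$ exactly when the run visits $(F,0)$. This proves the proposition, with $\theta=b(s_1)^2/b(s_2)$.

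The run is infinite, so all its codes are tight in the base POMDP. If it visits $(F,0)$, some optimal base policy follows it under $\downarrow$ and then repeats $a_{c^*}$. This policy has base value $x_0^2$ and collects the bonus with positive probability.

Suppose from now on that the run misses $(F,0)$. Take a deterministic stationary optimal policy for the new POMDP. Once it commits, it repeats that commit forever. We view it as a possibly infinite tree, with probes at internal nodes and commits at leaves.

For a node $N$ with odds $x_N$, define two quantities:

- The *weight* $w(N)$ is $\gamma^{\operatorname{depth}(N)}$ times the probability of reaching $N$ in state $s_2$.
- The *loss* $L(N)$ is $x_N^2$ minus the normalized base value of the subtree at $N$.

Then $L(N)\geq D(x_N)\geq0$. At a leaf committing to $c$, the loss is $(x_N-c)^2$. At an internal node, (3) gives $L(N)=\gamma\sum_\omega q_\omega L(N_\omega)$, where $N_\omega$ is the successor on $\omega$. Hence every set $U$ of nodes, none an ancestor of another, satisfies

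$$\sum_{N\in U}w(N)L(N)\leq L(\text{root}). \tag{7}$$

The policy's new value is $x_0^2-L(\text{root})+\beta W$, where $W$ is the total weight of the leaves committing to $c^*$. It remains to bound $W$ by a constant times $L(\text{root})$.

*Step 3: each bonus leaf has a costly ancestor.* We claim that there is a constant $\Lambda_1$, independent of $x_0$, $\beta$, and the tree, with the following property. For each $c^*$-leaf there is an $i\geq0$ such that its ancestor $i$ levels above has loss at least $\Lambda_1^{-\sqrt{i+1}}$.

Let $\nu_j=\lceil B\sqrt{j+1}\rceil$. By Step 1, we can choose the constant $B$ so that $\nu_j$ bounds the size of the code of any configuration that reaches $(F,0)$ in $j$ steps, even after that code is multiplied by a ratio of two multipliers. Take $\Lambda$ large as in Lemma 4, and write the leaf's odds as $c^*(1+\eta)$.

If $|\eta|>\Lambda^{-\nu_0}$, the leaf's own loss $(c^*\eta)^2$ is at least a positive constant, and we take $i=0$.

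Otherwise, the leaf's odds are positive. Its ancestor $N_j$ at distance $j$ has odds $y_j(1+\eta)$, where $y_j\in\mathcal G$ and $y_0=c^*$. Let $t$ be the largest index such that $y_t,\dots,y_0$ encode consecutive configurations of a run, joined in the tree by the corresponding instruction rules and the observation $\downarrow$. Let $j\leq t$ be the largest index with $|\eta|\leq\Lambda^{-\nu_j}$.

The node $N_j$ is not the root. If it were, then $x_0\geq y_j/2\geq2^{-O(\nu_j)}$, so the initial counters would be $O(\nu_j)$. The rationals $x_0$ and $y_j$ would then have $O(\nu_j)$ bits. They are distinct, because the run from $x_0$ misses $(F,0)$. This gives $|\eta|\geq2^{-O(\nu_j)}$, which is impossible for large $\Lambda$.

Thus $N_j$ has a sibling under the other observation in $\{\downarrow,\uparrow\}$. Its odds are $y(1+\eta)$, with $y$ of size at most $\nu_j$.

- If $j<t$, then $|\eta|>\Lambda^{-\nu_{j+1}}$. By Lemma 4, the sibling's deficit is at least $\Lambda^{-3\nu_{j+1}}$.
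- If $j=t$, then $y$ is faulty. Indeed, otherwise $y$ and $y_t$ are both codes, so Lemma 2 shows that $y_{t+1}$ has the source label of the rule used. Since $y_t$ has a control-state label, it is the $\downarrow$ child of an instruction rule, and $y$ certifies that instruction's guard. This contradicts the maximality of $t$. By Lemma 4, the sibling's deficit is at least $\Lambda^{-\nu_j}$.

In both cases, $L(N_{j+1})$ is at least a constant times $\Lambda^{-3\nu_{j+1}}$. This proves the claim with $i=j+1$.

*Step 4: summing.* Assign each $c^*$-leaf one index $i$ from Step 3. Let $U_i$ be the set of topmost nodes with loss at least $\Lambda_1^{-\sqrt{i+1}}$. Each leaf with index $i$ lies at least $i$ levels below a member of $U_i$. The leaves at least $i$ levels below a node $N$ have total weight at most $\gamma^iw(N)$. By (7),

$$W\leq\sum_{i\geq0}\gamma^i\sum_{N\in U_i}w(N)\leq L(\text{root})\sum_{i\geq0}\gamma^i\Lambda_1^{\sqrt{i+1}} .$$

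The series converges and depends only on the base POMDP. Choose $\beta$ below its reciprocal. The new value at $x_0$ is then at most $x_0^2$. ■

## IV. Extensions

We first adapt the construction to finite horizons, with or without discounting. We then transfer it to two neighboring models.

### A. Finite Horizons

Let $V_h^*$ denote the optimal value over $h$ steps.

**Proposition 4 (PSPACE-Completeness):** Fix a rational $\gamma\in(0,1]$. Given a simple POMDP, a horizon $h$ in unary, and rational $b$ and $\theta$, deciding whether $V_h^*(b)\geq\theta$ is PSPACE-complete.

*Proof:* Membership in PSPACE is standard [4]. For hardness, use probes with $\kappa=3/\gamma$, and give each commit the rewards $2c$ and $-c^2$. Let $v_t$ be the normalized value with $t$ steps remaining.

By induction, $0\leq v_t(x)\leq3^{t-1}x^2$ for $t\geq1$. Call $x>0$ *$t$-tight* if the upper bound is attained. The 1-tight odds are the non-zero members of $C$. For $t\geq2$, a commit yields at most $2\cdot3^{t-2}x^2$. By (3), a probe yields at most $3^{t-1}x^2$, with equality exactly when both children are $(t-1)$-tight.

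We reduce from quantified Boolean formulas in conjunctive normal form. Suppose there are $d$ variables and, after repeating clauses, $2^J$ clauses. Use one counter per variable and set $h=2d+J+1$.

A label $(t,j,\mathbf w,f)$ records the number $t<h$ of steps taken, the number $j\leq t$ of $\uparrow$ observations, a string $\mathbf w$ of at most $J$ bits, and a flag $f$. Every rule increases $t$ by one and increases $j$ on $\uparrow$. Its two child labels are therefore distinct. The rules are as follows.

1. **The first $d$ steps assign the variables in order.** For a universal variable $i$, one rule adds 0 to counter $i$ on $\downarrow$ and adds 1 on $\uparrow$. For an existential variable, there is one rule for each $\zeta\in\{0,1\}$, adding $\zeta$ on both observations.
2. **The next $J$ steps select a clause.** One rule appends 0 to $\mathbf w$ on $\downarrow$ and appends 1 on $\uparrow$.
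3. **The last $d$ steps erase the variables.** For each $\zeta\in\{0,1\}$, one rule subtracts $\zeta$ from counter $i$ on both observations. It sets the flag if giving variable $i$ the value $\zeta$ satisfies clause $\mathbf w$.

Let $C$ consist of 0 and the codes with $t=h-1$, the flag set, and all counters zero. The initial code $x_0$ has $t=j=0$, empty $\mathbf w$, an unset flag, and zero counters.

Use nominal generators $\tau_{(t,j,\mathbf w,f)}=2^t\kappa^j$ and $g_i=1$. Make them independent with prime ratios in $[1,1.1]$, as before. Primes of polynomial magnitude suffice. Every rule has $\ell$ within a factor 1.21 of 2 and $u$ within a factor 1.21 of $2\kappa$. Thus $1<\ell<\kappa<u$, and (2) holds. The construction takes polynomial time.

By induction and Lemma 2, every $t$-tight number is a code. For $t\geq2$, any rule witnessing its tightness has that code's label as its source. Hence $x_0$ is $h$-tight exactly when the agent can choose rules with the correct sources so that every sequence of $h-1$ observations from $\{\downarrow,\uparrow\}$ ends in $C$.

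To end with zero counters, the agent must erase the values actually assigned. To end with the flag set, those values must satisfy the selected clause. So $x_0$ is $h$-tight exactly when the formula is true. Let $b$ have odds $x_0$, and take $\theta=3^{h-1}b(s_1)^2/b(s_2)$. ■

The value $V_h^*(b)$ is a rational number with polynomially many bits. Approximating it within $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$ would therefore imply P = PSPACE.

### B. Bandits and Multiple Environments

In a *two-point Bayesian bandit*, one of two hypotheses is drawn from a prior. Each of finitely many arms has a finitely supported rational reward distribution under each hypothesis. The agent observes only its rewards and maximizes their expected discounted sum.

A *two-environment MDP* [13] has fully observed states and two transition functions, one of which is in force throughout. One policy must serve for both.

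**Proposition 5 (Related Models):**

1. For every rational $\gamma\in(0,1)$, parts 1 and 2 of Proposition 2 hold for fixed two-point Bayesian bandits.
2. There is a fixed two-environment MDP with five states for which the following is undecidable: given rational $\theta_1,\theta_2$, does some policy reach a goal state with probability at least $\theta_i$ in environment $i$, for both $i$?

*Proof:* For part 1, turn each probe into an arm that pays

$$p_\uparrow \text{ on } \downarrow,\qquad -p_\downarrow \text{ on } \uparrow,\qquad (q_\uparrow p_\downarrow-q_\downarrow p_\uparrow)/q_\circ \text{ on } \circ .$$

Its mean is zero under both hypotheses. The first two payments differ in sign. The third equals the first only if $u=1$, and equals the second only if $\ell=1$. Independence of the generators excludes both cases, so the reward reveals the observation.

Turn each commit $a_c$ into an arm that pays $-c^2$ under $s_2$. Under $s_1$, give it mean $2c-2\gamma\bar c$ and a support that avoids $-c^2$. This arm reveals the hypothesis. Once the hypothesis is known, the optimal value is $2\bar c$ under $s_1$ and 0 under $s_2$. Pulling the arm at odds $x$ therefore has normalized value $2cx-c^2$.

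The resulting optimality equation is equivalent to (4) and has the same maximizing actions. Both arguments from Proposition 2 apply.

For part 2, take the POMDP from part 1 of Proposition 2. Map its rewards into $[0,1]$ by an increasing rational affine map, obtaining $R'$. The MDP has states $\downarrow,\uparrow,\circ$ and two absorbing states, *goal* and *fail*. It starts in $\circ$.

In environment $i$, action $a$ leads from any non-absorbing state to $\omega$ with probability $\gamma O(a,s_i,\omega)$. It leads to *goal* with probability $(1-\gamma)R'(s_i,a)$, and to *fail* otherwise. A policy's probability of reaching the goal is thus a known increasing affine function of $\alpha(s_i)$.

For an initial code $x$, choose the thresholds corresponding to $\alpha(s_1)\geq2x$ and $\alpha(s_2)\geq-x^2$. A policy meeting them has normalized value at least $x^2$, so $x$ is tight. Conversely, if $x$ is tight, an optimal policy's line lies below the parabola and touches it at $x>0$. That line is the tangent, so the policy meets both thresholds. Tightness is undecidable by Proposition 1. ■

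## V. Conclusion

For exact discounted planning, the boundary between solvable and unsolvable lies between one and two non-zero belief values. A single unchanging hidden bit is enough to make value thresholds undecidable and optimal policies uncomputable. With an action set of polynomial size, it also makes finite-horizon planning PSPACE-complete.

These results do not conflict with the guarantees of point-based methods. On a two-state POMDP, the σ-approximation with two non-zero values is lossless. PBVI on a uniform grid reaches accuracy $\epsilon$ in time polynomial in the model size, the reward range, $1/\epsilon$, and $1/(1-\gamma)$ [1], [2]. Sparsity can make approximation cheap, but it cannot remove the need to approximate.

Our construction uses three observations and many actions. We do not know whether two observations suffice for undecidability, or how few actions do.
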